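# How Good a Prompt Can Be Found Efficiently? Large-Pool Selection Exponents for One-Layer Attention under Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations are usually chosen from a pool by heuristics that trade relevance against redundancy. How much can this choice achieve, and how much of that can be computed? We study isotropic in-context linear regression with one attention layer. A selector that sees features but not labels picks $\ell=\alpha d$ of $N=d^c$ independent Gaussian candidates, where $c>2$. Put $M=N/\ell$.

For linear attention at the step learned on independent prompts, the best prompt has risk $\Theta(M^{-2\alpha})$ above a floor that vanishes for noiseless labels. For every $\delta>0$, a one-pass selector reaches $M^{-2(1-e^{-\alpha})+\delta}$. If learning with errors is hard for polynomial-size circuits, no polynomial-size selector goes below $d^{-1-\delta}M^{-2(1-e^{-\alpha})}$. The best efficient exponent then tends to $2(1-e^{-\alpha})$ as $c\to\infty$.

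For softmax attention with noiseless labels, a per-prompt output gain, and weights spanning a factor $M^\lambda$, the optimal exponent is again $2\alpha$. Under the same assumption, the limiting efficient exponent is $2\lambda\tanh(\alpha/\lambda)$. Both lower bounds follow from one hardness theorem for weighted vector balancing that holds at every weight scale.

## 1 Introduction

In-context learning (ICL) depends on which demonstrations enter the prompt. Practical systems retrieve examples similar to the query (Liu et al., 2022), train a retriever (Rubin et al., 2022), or add a diversity term (Ye et al., 2023). Anonymous (2027) explains the trade-off behind these rules by expressing the risk of linear attention through relevance, redundancy, and a mediated term.

That law evaluates a given prompt structure. It also suggests a greedy selector, which improves on similarity retrieval by up to 1% in the paper's fixed-predictor experiment. The benchmark there is local search. The true optimum is unknown, as is whether a better selector could approach it.

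We therefore ask:

> *How good is the best prompt in a large pool, and how good is the best prompt that an efficient procedure can find?*

We keep the same predictor and let the selector choose $\ell=\alpha d$ demonstrations from $N=d^c$ isotropic Gaussian candidates, $c>2$, without seeing labels. Let $M=N/\ell$ be the number of candidates per slot. Let $\mathcal E$ be the risk above what an unlimited pool would allow. With noiseless labels, $\mathcal E$ is the whole risk.

The best prompt has $\mathcal E=\Theta(M^{-2\alpha})$. Under the learning-with-errors (LWE) assumption of lattice cryptography, the level attainable by efficient selectors satisfies, for every $\delta>0$,

$$\boxed{\,d^{-1-\delta}M^{-2(1-e^{-\alpha})}\ \le\ \mathcal E_{\rm efficient}\ \le\ M^{-2(1-e^{-\alpha})+\delta}\,}\tag{1}$$

The two sides differ by essentially one factor of $d$, whatever the pool exponent $c$. They therefore determine the efficient exponent in the limit $c\to\infty$. That exponent stays below $2$ however large $\alpha$ is, while the optimal exponent grows linearly.

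The reason is a restriction on cancellation. A good prompt makes the weighted components of its demonstrations orthogonal to the query sum to almost zero. Exhaustive search can make large terms cancel to very high precision. An efficient selector cannot: to go substantially below a given scale, it must spend slots on demonstrations whose weights are below that scale. Such demonstrations become scarce as the scale falls, and this produces the exponent in (1).

**Contributions.**

1. **A selection law for linear attention.** In the model above we determine the optimal excess risk up to constants. Under LWE, we determine the efficiently attainable excess risk up to a factor $d^{1+\delta}$. The lower bound covers every polynomial-size selector, including learned retrievers.
2. **Lattice hardness at every scale.** Under LWE, and for polynomially bounded weights, the cancellation achieved below a scale is limited by the entropy of the selected terms below that scale.
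3. **Transfer to softmax attention.** With noiseless labels and a per-prompt output gain, the same theorem gives the large-pool efficient exponent as a function of temperature. At any fixed temperature it is zero.

Section 2 discusses related work and Section 3 sets up the model. Section 4 gives the selection law, Section 5 the hardness theorem, and Section 6 the softmax law. The appendices contain the proofs.

## 2 Related Work

**ICL theory and selection.** The identification of one linear-attention layer with a gradient step is standard (Von Oswald et al., 2023; Zhang et al., 2024). Letey et al. (2026) analyze this predictor under sequential correlation, and Anonymous (2027) under an arbitrary similarity kernel. Both average over features drawn with a prescribed kernel. Here the structure is created by selection, so we condition on the selected features.

Other theory gives approximation guarantees for greedy selection through approximate submodularity (KITE, 2025), or nonparametric rates for nearest-neighbour retrieval (Zhu et al., 2026). Li et al. (2026) select demonstrations against a running residual, following matching pursuit (Mallat and Zhang, 1993). These works analyze particular selectors, whereas our lower bounds concern all efficient ones.

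**Vector balancing and hardness.** Our results on optimal prompts use the usual first and second moment methods for Gaussian balancing (Turner et al., 2020). Our selector combines online balancing (Bansal and Spencer, 2020) with the blocks and decaying coefficients of sparse regression encoders (Venkataramanan et al., 2014).

Gamarnik et al. (2022) give barriers for stable balancing algorithms. Algorithmic thresholds that are integrals over scales are known for the continuous random energy model, in a query model (Addario-Berry and Maillard, 2020), and for spin glasses, against Lipschitz algorithms (Huang and Sellke, 2022).

The closest work is Vafa and Vaikuntanathan (2025), with Bogdanov et al. (2025); Bogdanov et al. (2026, Section 3.2) summarize the resulting bound. From lattice assumptions, they show that it is hard to make a signed sum of identically distributed Gaussian vectors much smaller than one summand. That statement concerns a single scale. It does not limit a selector that mixes large summands with very small ones, and it does not depend on the budget $\ell$. Theorem 2 handles both points. Its proof uses two known cryptographic tools: Gaussian smoothing (Micciancio and Regev, 2007) and the replacement of a uniform matrix by a lossy one (Peikert and Waters, 2008; Goldwasser et al., 2010).

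## 3 Setup

The pool consists of independent features $x_1,\dots,x_N\sim\mathcal N(0,I_d/d)$ with labels $y_i=x_i^\top w+\epsilon_i$. The query $x_q$ is a fixed unit vector with target $y_q=x_q^\top w+\epsilon_q$. The task $w\sim\mathcal N(0,I_d)$ and the $\mathcal N(0,\rho)$ noises are independent of each other and of the features.

We fix $\alpha>0$, $\rho\ge0$ and $c>2$, and let $d\to\infty$ through values for which $\alpha d$ is an integer. Put

$$\ell=\alpha d,\qquad N=\lceil d^c\rceil,\qquad M=N/\ell,\qquad n=d-1 .$$

"With high probability" (whp) means with probability $1-o(1)$, and "negligible" means $d^{-\omega(1)}$. Implicit constants may depend on all fixed parameters.

**Selectors.** A selector maps $(x_q,x_1,\dots,x_N)$ to a context $C\subset[N]$ of size $\ell$. It is *efficient* if it is computed by randomized circuits of size polynomial in $d$. As is customary in reductions with Gaussian inputs, reals are handled to polynomially many bits, and we suppress the exponentially small errors this causes.

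**Relevance and imbalance.** In an orthonormal basis that starts with $x_q$, write

$$x_i=d^{-1/2}(g_i,z_i),\qquad g_i\sim\mathcal N(0,1),\quad z_i\sim\mathcal N(0,I_n).$$

All of these variables are independent, and $g_i$ measures the relevance of candidate $i$. Given weights $a_i$ that depend on $g_i$, the *imbalance* of a set $B$ is

$$r(B)=\sum_{i\in B}a_iz_i .$$

We write $\|a_B\|^2=\sum_{i\in B}a_i^2$.

**In-context learning with linear attention.** The predictor is $\widehat y_q=\gamma\frac d\ell\sum_{i\in C}(x_q^\top x_i)y_i$, and its weights are $a_i=g_i$. Its risk $\mathcal L(C)$ is the mean squared error given the features. Set

$$\mu=1-\frac{\rho\gamma}{2\alpha},\qquad \tau=\frac\mu\gamma,\qquad \mathcal L_\infty=1+\rho-\mu^2 .$$

We assume that $\gamma$ and $\mu$ converge to positive limits. This includes the step $\gamma_0=\alpha/(\alpha+\rho+1+1/d)$ learned on independent prompts (Anonymous, 2027).

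**Lemma 1 (Excess risk).** *For every context,*

$$\mathcal E(C):=\mathcal L(C)-\mathcal L_\infty=\frac{\gamma^2}{\ell^2}\Big[\big(\ell\tau-\|g_C\|^2\big)^2+\|r(C)\|^2\Big].\tag{2}$$

*Proof.* A predictor $\sum_ic_iy_i$ with feature-dependent coefficients has risk $\rho+\|x_q-\sum_ic_ix_i\|^2+\rho\sum_ic_i^2$. Here $c_i=\gamma\sqrt d\,g_i/\ell$. With $t=\gamma\|g_C\|^2/\ell$, the risk is $\rho+(1-t)^2+\rho\gamma t/\alpha+\gamma^2\|r(C)\|^2/\ell^2$. Complete the square in $t$. ∎

The first term of (2) asks for the right total relevance. The second is $\sum_{i,j\in C}g_ig_j\,z_i^\top z_j$, the realized counterpart of the mediated term of Anonymous (2027), with its diagonal included. When $\rho=0$, the floor $\mathcal L_\infty$ is zero.

**The hardness assumption.** An LWE sample in dimension $k$ with modulus $p$ is $(A,\mathbf s^\top A+e)\in\mathbb Z_p^{k+1}$. The secret $\mathbf s$ is uniform in $\mathbb Z_p^k$ and shared between samples. The vector $A\in\mathbb Z_p^k$ is fresh and uniform, and $e$ is a fresh $\mathcal N(0,k)$ variable rounded to the nearest integer.

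**Assumption 1 (LWE).** *For primes $p=p(k)$ with $k^2\le p\le k^{O(1)}$, polynomial-size circuits have negligible advantage in distinguishing polynomially many LWE samples from uniform ones.*

By Regev (2009, Theorem 1.1 and Section 4), a distinguisher would give polynomial-size quantum circuits that approximate the lattice problems GapSVP and SIVP within polynomial factors in the worst case.

## 4 The Selection Law

**Proposition 1 (The best prompt).** *Whp, $\min_{|C|=\ell}\mathcal E(C)=\Theta(M^{-2\alpha})$. This order is attained by a context in which every $g_i^2$ lies in $[4\tau/5,6\tau/5]$.*

The proof is in Appendix A. There are roughly $M^\ell$ contexts and $n$ coordinates to cancel, so each coordinate can be reduced by a factor of about $M^{\ell/n}$.

### 4.1 The law for efficient selectors

**Theorem 1 (Efficient selection for linear attention).** *In the setting of Section 3, fix $\delta>0$.*

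*(i) A selector that makes one pass over the pool and uses $O(Nd)$ arithmetic operations achieves, whp,*

$$\mathcal E(C)\le M^{-2(1-e^{-\alpha})+\delta}.$$

*(ii) Under Assumption 1, every efficient selector has, whp,*

$$\mathcal E(C)\ge d^{-1-\delta}M^{-2(1-e^{-\alpha})}.$$

*For $\rho=0$, part (ii) holds even if the selector also chooses $\gamma$.*

The proof is in Appendix C. Define the *efficient exponent* as the supremum of those $E$ for which some efficient selector has $\mathcal E\le M^{-E}$ whp. Under Assumption 1, it lies between $2(1-e^{-\alpha})$ and $2(1-e^{-\alpha})+1/(c-1)$. It is strictly below the optimal exponent whenever $2(\alpha-1+e^{-\alpha})>1/(c-1)$.

For example, at $\alpha=4$ and $N=d^3$ the best prompt has excess risk of order $d^{-16}$. The efficiently attainable level lies between $d^{-4.93}$ and $d^{-3.92}$.

**Reading the law.** At relevance scale $|g|\approx M^{-b}$, each slot has about $M^{1-b}$ candidates. Choosing the one that best opposes the current imbalance lowers $\log\|r\|$ by about $(1-b)\log M/d$. The next correction needs a correspondingly smaller weight. After $td$ slots the scale therefore obeys $b'(t)=1-b(t)$, which gives $b(\alpha)=1-e^{-\alpha}$. Part (ii) says that no efficient look-ahead, relaxation, or training improves this exponent in the large-pool limit.

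### 4.2 What an efficiently found prompt must contain

**Corollary 1 (Relevance profiles).** *Fix $\delta>0$ and $0\le b<E<1$, and keep the step fixed as in Section 3. The following hold whp.*

*(i) A selector that uses only $(g_i)$, such as nearest-neighbour retrieval by inner product, has $\mathcal E(C)=\Omega(1)$.*

*(ii) Under Assumption 1, an efficient selector has $\mathcal E(C)\ge d^{-1-\delta}\min_{i\in C}g_i^2$.*

*(iii) Under Assumption 1, if the output of an efficient selector satisfies $\mathcal E(C)\le d^{-1}M^{-2E}$, then*

$$\#\{i\in C:|g_i|<M^{-b}\}\ \ge\ d\Big(\log\frac{1-b}{1-E}-\delta\Big).$$

By (ii), keeping the half of the pool with the largest $|g_i|$ and reranking it efficiently cannot beat $d^{-1-\delta}$, however large $c$ is. In (iii), take $E$ near $1-e^{-\alpha}$ and $b$ small and positive. For large $c$, almost every demonstration chosen by a near-optimal efficient selector is then far less relevant than a random candidate. Proposition 1 shows that the best prompts need no such demonstrations, so the requirement is purely computational.

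## 5 Lattice Hardness at Every Scale

The lower bounds do not depend on the form of the attention weights. Let weights $a_i$ and *entropies* $\kappa_i\ge0$ be functions of $g_i$, and write $\kappa(B)=\sum_{i\in B}\kappa_i$. Call them *admissible* if, for some constant $D$, whp

$$d^{-D}\le|a_i|\le d^D\ \text{ for all } i,\qquad \sum_{i=1}^Ne^{-\kappa_i}\le\ell\log^2d.\tag{3}$$

In our applications, $e^{\kappa_i}$ is roughly the number of candidates per slot whose weight is comparable to $a_i$. Write

$$C_{\ge s}=\{i\in C:|a_i|\ge s\},\qquad C_{[s',s)}=C_{\ge s'}\setminus C_{\ge s}.$$

**Theorem 2 (Cancellation below a scale).** *Suppose Assumption 1 holds. Fix admissible weights and entropies, an efficient selector, and $\delta>0$. Whp its output satisfies, simultaneously for all $0\le s'\le s\le\max_{i\in C}|a_i|$,*

$$\|r(C_{\ge s'})\|\ \ge\ d^{-\delta}\sqrt n\;s\,\exp\Big(-\frac{\kappa(C_{[s',s)})}{n}\Big).\tag{4}$$

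A union bound over all contexts would charge the entropy of every selected demonstration. In (4), the demonstrations with weight at least $s$ are absent from the exponent. The freedom to choose them is of almost no use below scale $s$.

The proof is in Appendix B. Modulo a period slightly smaller than $s$, the vectors $a_iz_i$ with $|a_i|\ge s$ are almost uniform. We replace their residues by LWE samples, a change that no efficient selector can detect. All their subset sums then lie near a random code with only $e^{o(d)}$ words. A union bound over this code and over the lighter demonstrations gives (4).

## 6 Softmax Transfer

Let $\rho=0$ and consider

$$\widehat y_q=\omega\,\frac{\sum_{i\in C}e^{\beta g_i}y_i}{\sum_{i\in C}e^{\beta g_i}},\qquad a_i=e^{\beta g_i}.$$

The output gain $\omega$ is chosen to minimize the risk given the features of the prompt. Lower bounds for this predictor also hold for any fixed gain. Its risk is the squared distance from $x_q$ to the line through $\sum_{i\in C} a_ix_i$:

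$$\mathcal L_{\rm sm}(C)=\frac{\|r(C)\|^2}{\|r(C)\|^2+V^2},\qquad V=\sum_{i\in C}a_ig_i.\tag{5}$$

We consider a fixed $\beta>0$, and also $\beta=\lambda\sqrt{(\log M)/8}$ with $\lambda>0$ fixed. In the second case, the weights of $M$ candidates span a factor $M^{\lambda+o(1)}$.

**Theorem 3 (Softmax selection law).** *Fix $\delta>0$, and let $\rho=0$ with the gain chosen as above. The following hold whp.*

*(i) For either choice of $\beta$, $\min_C\mathcal L_{\rm sm}(C)=M^{-2\alpha+o(1)}$.*

*(ii) For $\beta=\lambda\sqrt{(\log M)/8}$, a one-pass selector achieves $\mathcal L_{\rm sm}\le M^{-2\lambda\tanh(\alpha/\lambda)+\delta}$. Under Assumption 1, every efficient selector has*

$$\mathcal L_{\rm sm}\ge d^{-2-\delta}M^{-2\lambda\tanh(\alpha/\lambda)}.$$

*(iii) For fixed $\beta$, under Assumption 1, every efficient selector has $\mathcal L_{\rm sm}\ge d^{-1-\delta}$.*

The proof is in Appendix D. For noiseless labels, the results compare as follows.

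| Attention | Optimal exponent | Efficient exponent (under LWE, as $c\to\infty$) |
|---|---|---|
| Linear | $2\alpha$ | $2(1-e^{-\alpha})$ |
| Softmax, fixed $\beta$, per-prompt gain | $2\alpha$ | $0$ |
| Softmax, weight range $M^\lambda$, per-prompt gain | $2\alpha$ | $2\lambda\tanh(\alpha/\lambda)$ |

Sharper softmax attention offers many candidates at each of many weight scales. Its efficient exponent accordingly approaches $2\alpha$ as $\lambda\to\infty$.

## 7 Discussion

The attention rules in the table have the same optimal exponent. Under LWE, they differ in how much of it a selector can reach, and the difference is set by how they spread weights over scales. Anonymous (2027) finds that the architecture determines the exchange rate between relevance and redundancy. In our model, it also determines how hard a good prompt is to find.

**Scope.** The results concern one attention layer, isotropic Gaussian pools with $c>2$, and selectors that do not see labels. With noise, they describe the approach to the floor $\mathcal L_\infty$ at a fixed step. They rely on precise cancellation and make no quantitative claim about language models.

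The computational lower bounds are conditional on Assumption 1. At fixed $c$, we do not close the factor $d$ in Theorem 1 or the factor $d^2$ in Theorem 3. The first corresponds to the square-root-of-dimension gap in norm that the known single-scale reductions also leave. Deeper networks are not covered, because their effective weights depend on the $z_i$.

## A Proof of Proposition 1

We use two facts throughout. The pool has at most $(eM)^\ell$ subsets of size at most $\ell$. Also, whp $N^{-2}\le|g_i|\le2\sqrt{\log N}\le\log d$ for all $i$. The *blocks* of the pool are $\ell$ fixed disjoint sets of $\lfloor M\rfloor$ candidates.

**Lemma 2 (All subsets).** *There is a constant $c_0>0$ such that, for nonzero weights depending only on $(g_i)$, whp every nonempty $B$ with $|B|\le\ell$ satisfies*

$$c_0M^{-\alpha}\le\frac{\|r(B)\|}{\sqrt n\,\|a_B\|}\le\log d.$$

*Proof.* Given the weights, $r(B)/\|a_B\|$ is standard Gaussian. Chernoff's bound gives

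$$\Pr(\chi_n^2\le\varepsilon^2n)\le(\sqrt e\,\varepsilon)^n,\qquad \Pr(\chi^2_n\ge n\log^2d)\le2^{n/2}e^{-n\log^2d/4}.$$

Take $\varepsilon=e^{-1}(eM)^{-\ell/n}$ and apply a union bound. This $\varepsilon$ has order $M^{-\alpha}$, because $M^{\ell/n-\alpha}\to1$. ∎

**Lemma 3 (Balanced transversals).** *Let $m=M^{1-o(1)}$. Take $\ell$ groups of $m$ pairs $(a,z)$, all i.i.d. Suppose $z\sim\mathcal N(0,I_n)$ is independent of $a$, and $a^2$ is supported in a positive interval whose endpoints have ratio at most $3/2$. Whp some transversal $C$, containing one pair from each group, has*

$$\|r(C)\|=O(m^{-\alpha})\sqrt n\,\|a_C\|.$$

*If $a^2$ is uniform on $[4\tau/5,6\tau/5]$, we may also require $\big|\|a_C\|^2-\ell\tau\big|\le m^{-\alpha}$.*

*Proof.* Let $\varepsilon=Km^{-\ell/n}$ for a large constant $K$. Call $C$ *good* if $G_C=r(C)/\|a_C\|$ has norm at most $\varepsilon\sqrt n$ and, in the uniform case, the additional requirement holds. Given the weights, the first condition has a probability $P_0$ that does not depend on them. The ball contains $[-\varepsilon,\varepsilon]^n$, so

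$$P_0\ge(\varepsilon/3)^n=(K/3)^nm^{-\ell}.$$

Suppose $C$ and $C'$ share $t$ pairs, and put $j=\ell-t$. Given the weights, $G_C$ and $G_{C'}$ have coordinatewise correlation $\theta=\|a_{C\cap C'}\|^2/(\|a_C\|\|a_{C'}\|)$. Hence

$$\theta\le\frac{3t}{2\ell},\qquad 1-\theta^2\ge\frac{\|a_{C\setminus C'}\|^2}{\|a_C\|^2}\ge\frac{2j}{3\ell}.$$

Among balls of a given radius, the centred one has the largest Gaussian measure (Anderson, 1955). Dilating it by $L\ge1$ multiplies that measure by at most $L^n$. Conditioning on $G_C$, we see that both norm conditions hold with probability at most $P_0^2\min\{(1-\theta^2)^{-n/2},P_0^{-1}\}$.

In the uniform case, the local limit theorem shows that a centred sum of $j$ copies of $a^2$ has density $O(j^{-1/2})$ everywhere, and density $\Omega(j^{-1/2})$ on $[-1,1]$ for large $j$. Conditioning on the weights of $C$ therefore multiplies the probability of the additional requirement for $C'$ by at most $O(1)$ when $j\ge\ell/2$. The factor is at most $d^{O(1)}$ for every $j$.

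Let $\Gamma_t=\Pr(C,C'\text{ good})/\Pr(C\text{ good})^2$, and let $W$ count good transversals. Then

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\sum_{t=0}^\ell\binom\ell tm^{-t}\Gamma_t.$$

The term $t=0$ equals $1$. The others fall into three ranges.

- For $1\le t\le\ell/2$, we have $\theta\le3/4$ and $\Gamma_t=O(e^{9nt^2/(4\ell^2)})=e^{O(t)}$. These terms sum to $O(\ell/m)=o(1)$, since $c>2$.
- For $n/\log m\le j<\ell/2$, each term is at most $d^{O(1)}2^\ell m^{-\ell/2}\,O(\log m)^{n/2}=o(1/\ell)$.
- For $j<n/\log m$, each term is at most $d^{O(1)}2^\ell e^n(3/K)^n$, which is $o(1/\ell)$ for large $K$.

Thus $\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\to1$. ∎

**Upper bound.** Keep each candidate with a probability that depends only on $g_i$, chosen so that $g_i^2$ is uniform on $[4\tau/5,6\tau/5]$ among kept candidates. The overall acceptance probability can be bounded below by a positive constant. Whp every block then keeps at least $m$ candidates, for a deterministic $m=\Theta(M)$. Apply Lemma 3 to the first $m$ kept in each block and substitute into (2).

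**Lower bound.** By (2),

$$\mathcal E(C)\le\mu^2/4\quad\Longrightarrow\quad\|g_C\|^2\ge\ell\tau/2.\tag{6}$$

In that case Lemma 2 gives $\mathcal E(C)\ge(\gamma/\ell)^2c_0^2M^{-2\alpha}n\ell\tau/2=\Omega(M^{-2\alpha})$. ∎

## B Proof of Theorem 2

Condition on values of $(g_i)$ for which (3) holds. The weights and entropies are now deterministic.

**Counting sets of small entropy.** Put $Z=\log^2d$. If $|B|\le\ell$ and $\kappa(B)\le\Lambda$, then $1\le e^\Lambda Z^\ell\prod_{i\in B}(e^{-\kappa_i}/Z)$. Summing over all $B$ gives

$$\#\{B:|B|\le\ell,\ \kappa(B)\le\Lambda\}\le e^\Lambda Z^\ell\prod_{i=1}^N\Big(1+\frac{e^{-\kappa_i}}Z\Big)\le e^\Lambda(eZ)^\ell.\tag{7}$$

**Reduction to polynomially many events.** Raise each of $s'$ and $s$ to the smallest $|a_i|$ that is at least as large. The sets in (4) do not change, and its right side does not decrease. It therefore suffices to consider $N^2$ pairs $(s',s)$. For one such pair, write

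$$H=\{i\in[N]:|a_i|\ge s\},\qquad C'=C_{\ge s'},\qquad B=C'\setminus H=C_{[s',s)}.$$

Suppose that (4) fails for this pair and that the conclusion of Lemma 2 holds. Let $\varepsilon$ be the smallest integer power of two with $\|r(C')\|\le\varepsilon\sqrt n$. Then

$$\varepsilon_0:=c_0M^{-\alpha}d^{-D}\le\varepsilon\le2d^{-\delta}s\,e^{-\kappa(B)/n}\le s.$$

There are $O(\log d)$ possible values of $\varepsilon$. With $\Lambda=n\log(2d^{-\delta}s/\varepsilon)$, the following event occurs:

$$\mathcal V=\big\{C'\cap H\ne\emptyset,\quad\|r(C')\|\le\varepsilon\sqrt n,\quad\kappa(B)\le\Lambda\big\}.$$

It remains to show that $\Pr(\mathcal V)$ is negligible, uniformly in $(g_i)$ and $(s',s,\varepsilon)$. Suppose instead that some choices give $\Pr(\mathcal V)\ge d^{-O(1)}$ for infinitely many $d$. We hard-wire these choices, with their weights and entropies, into a circuit that contradicts Assumption 1.

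**Parameters.** Let $k=\lceil\sqrt d\rceil$, passing to a subsequence on which the values of $k$ are distinct. Let $P=s/\log d$. Choose a prime $p\in[d^{D'},2d^{D'}]$, with the constant $D'$ large enough that $p\ge k^2$ and

$$(eM)^\ell\Big(\frac{2\ell k+1}p\Big)^n\le e^{-n},\qquad R:=\frac{p\varepsilon}P\ge\ell(k+1).\tag{8}$$

This is possible because $\varepsilon\ge\varepsilon_0$ and $P\le d^D$.

The circuit receives vectors $Y_i\in\mathbb Z_p^n$ for $i\in H$. Either they are independent and uniform, or

$$Y_i=(A_i,\ SA_i+e_i),\tag{9}$$

where $S\in\mathbb Z_p^{(n-k)\times k}$ and the $A_i\in\mathbb Z_p^k$ are uniform, and the entries of the $e_i$ are independent LWE errors.

Assumption 1 makes these two inputs indistinguishable. To see this, replace the last $n-k$ coordinates by uniform ones, one at a time. Each replacement is an LWE challenge for one row of $S$, and the reduction samples the other rows itself.

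**The distinguisher.** Define $\pi(t)=\lfloor pt/P\rfloor\bmod p$, applied coordinatewise to vectors. For $i\in H$, each coordinate of $a_iz_i/P$ is Gaussian with standard deviation $\sigma\ge\log d$. By Poisson summation, its density modulo one is

$$1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\cos(2\pi jx)=1\pm d^{-\omega(1)}.$$

So in the true pool, $(\pi(a_iz_i))_{i\in H}$ is within negligible total variation of uniform.

The circuit proceeds as follows.

1. For $i\in H$, draw $z_i$ from $\mathcal N(0,I_n)$ conditioned on $\pi(a_iz_i)=Y_i$. Rejection sampling with $pd$ trials per coordinate fails with negligible probability.
2. For $i\notin H$, draw $z_i\sim\mathcal N(0,I_n)$ independently of everything else.
3. Form the features from $(g_i,z_i)$ and run the selector.
4. Accept if $\mathcal V$ holds and $\sum_{i\in C'\cap H}Y_i$ is not *small*. Here small means that every coordinate has a representative in $[-\ell k,\ell k]$.

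This circuit has size polynomial in $k$.

**Uniform input.** The generated pool is within negligible total variation of the true one. Every fixed nonempty subset sum of the $Y_i$ is uniform. By (8), with probability at least $1-e^{-n}$ no such sum with at most $\ell$ terms is small. The circuit therefore accepts with probability at least $\Pr(\mathcal V)-d^{-\omega(1)}$.

**LWE input.** Except with probability $2Nne^{-k/2}$, every error entry has absolute value at most $k$. Suppose that this holds and that the circuit accepts. Put

$$A=\sum_{i\in C'\cap H}A_i,\qquad \mathbf e=\sum_{i\in C'\cap H}e_i.$$

Then $A\ne0$, since otherwise $\sum_{i\in C'\cap H}Y_i=(0,\mathbf e)$ would be small.

Let a bar denote the last $n-k$ coordinates. By step 1 and (9), the integer vector

$$J=\sum_{i\in C'\cap H}\Big\lfloor\frac pPa_i\bar z_i\Big\rfloor-\mathbf e$$

is congruent to $SA$ modulo $p$. Since $r(C'\cap H)=r(C')-r(B)$,

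$$\Big\|J+\frac pP\bar r(B)\Big\|\le\frac pP\|r(C')\|+\ell\sqrt n+\ell k\sqrt n\le2R\sqrt n.\tag{10}$$

Now fix any $A\ne0$ and any $B\subset[N]\setminus H$. We bound the probability that some integer vector $J\equiv SA$ satisfies (10). Because $p$ is prime, $SA$ is uniform on $\mathbb Z_p^{n-k}$. By step 2, it is independent of $r(B)$.

A ball of radius $2R\sqrt n$ in $\mathbb R^{n-k}$ contains at most $(18R)^{n-k}$ integer points. Indeed, their unit cubes fit in a ball of radius $3R\sqrt n$, a ball of radius $t$ in $\mathbb R^m$ has volume at most $(2\pi et^2/m)^{m/2}$, and $n-k\ge n/2$. The probability in question is thus at most

$$(18R/p)^{n-k}=(18\varepsilon\log d/s)^{n-k}.$$

Take a union bound over the at most $p^k$ values of $A$ and over the sets counted in (7). Apart from the error event, the acceptance probability is at most

$$p^ke^\Lambda(eZ)^\ell\Big(\frac{18\varepsilon\log d}s\Big)^{n-k}\le d^{-\delta n}\Big(\frac{ps}\varepsilon\Big)^k(\log d)^{O(d)}=d^{-\delta n+o(n)}.$$

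The last step uses $ps/\varepsilon\le d^{O(1)}$ and $k=o(n)$.

The circuit therefore distinguishes the two inputs with non-negligible advantage, contradicting Assumption 1. ∎

## C Proof of Theorem 1 and Corollary 1

### C.1 The one-pass selector

Fix a small $\eta>0$ and put $\bar n=n+n^{2/3}$. The selector stores the current imbalance $r$, initially zero, and a scale $\sigma$. In each block it computes a threshold $u$ from $\sigma$ and takes the first candidate with

$$(1-\eta)u\sigma\le a\le u\sigma,\qquad z^\top r\le-u\|r\|,\qquad\|z\|^2\le\bar n.\tag{11}$$

It then updates to $r'=r+az$ and $\sigma'^2=\sigma^2-a^2/\bar n$. If some block has no such candidate, it returns an arbitrary context.

**Lemma 4 (One step).** *Suppose $1\le u^2\le2\log M$ and $\|r\|\le\bar n\sigma$. For large $d$, a candidate satisfying (11) gives $\|r'\|\le\bar n\sigma'$ and*

$$(1-\eta)^2\frac{u^2}{2\bar n}\le\log\frac\sigma{\sigma'}\le(1+o(1))\frac{u^2}{2\bar n}.\tag{12}$$

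*A fresh $z$ satisfies the last two conditions of (11) with probability at least $e^{-u^2/2}M^{-o(1)}$.*

*Proof.* With $t=\|r\|$, we have $\|r'\|^2\le t^2-2aut+a^2\bar n$. This is convex in $t$, so it suffices to bound it by $\bar n^2\sigma^2-\bar na^2$ at the ends of $[0,\bar n\sigma]$. At $t=\bar n\sigma$ the bound follows from $a\le u\sigma$. At $t=0$ it follows from $a\le u\sigma$ and $2u^2\le\bar n$.

Equation (12) follows from $\sigma'^2/\sigma^2=1-a^2/(\bar n\sigma^2)$. Finally, a Gaussian tail beyond $u\ge1$ has mass $\Omega(e^{-u^2/2}/u)$, while $\Pr(\|z\|^2>\bar n)\le e^{-\Omega(n^{1/3})}$. ∎

Each block is independent of the state in which the selector enters it. If one candidate satisfies (11) with probability at least $M^{-1+\Omega(1)}$ in every reachable state, then whp all $\ell$ blocks succeed.

**Proof of Theorem 1(i).** Start from $\sigma_0^2=\ell\tau/\bar n=\Theta(1)$. Then $\bar n\sigma_t^2$ always equals $\ell\tau$ minus the sum of the selected $g_i^2$. Use

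$$h_t=\log(M^{1-\eta}\sigma_t),\qquad u_t^2=\frac{2h_t}{1+\sigma_t^2}.$$

By (12), $h_t(1-2/\bar n)\le h_{t+1}\le h_t$. Inductively, $e^{-3\alpha}h_0\le h_t\le h_0$ for $t\le\ell$, where $h_0=(1-\eta)\log M+O(1)$. So Lemma 4 applies at every step.

The first condition of (11) has probability $\Omega(\sigma_te^{-u_t^2\sigma_t^2/2})$. A candidate therefore succeeds with probability at least

$$\sigma_te^{-h_t}M^{-o(1)}=M^{-1+\eta-o(1)},$$

and whp every block succeeds.

Each step lowers $\log\sigma_t$ by $\Omega(\log M/d)$, so $\sigma_t^2\le\eta$ after $o(d)$ steps. From then on, (12) gives $h_{t+1}\le h_t\big(1-(1-\eta)^3/\bar n\big)$. Hence

$$\sigma_\ell=M^{-(1-\eta)}e^{h_\ell}\le M^{-(1-\eta)(1-e^{-\alpha(1-\eta)^3})+o(1)}.$$

By (2) and Lemma 4, $\mathcal E(C)\le(\gamma\bar n/\ell)^2(\sigma_\ell^4+\sigma_\ell^2)$. Take $\eta$ small in terms of $\delta$. ∎

### C.2 The lower bound

**Entropies.** Write $|g_i|=M^{-b_i}$ and put $\kappa_i=(1-b_i)_+\log M$. Then

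$$\mathbb Ee^{-\kappa_i}=\mathbb E\min\{1,1/(M|g_i|)\}=O(\log M/M).$$

By Markov's inequality, (3) holds whp. Apply Theorem 2 with a small constant $\delta'$ in place of $\delta$.

Let $g_*=\max_{i\in C}|g_i|$, and define $E_*$ by $\|r(C)\|=\sqrt n\,g_*M^{-E_*}$. For $b\ge0$, put

$$F(b)=\frac1n\sum_{i\in C:\ b_i>b}(1-b_i)_+.$$

Use (4) with $s'=0$ and $s=M^{-b}\min\{1,g_*\}$. Every $i\in C_{[0,s)}$ has $b_i>b$, and $s\ge M^{-b}g_*/\log d$. Since $M\ge d$ for large $d$,

$$F(b)\ge E_*-2\delta'-b\qquad\text{for all }b\ge0.\tag{13}$$

**Counting slots.** For $b<b_i<1$,

$$(1-b_i)\Big[\frac1{1-b}+\int_b^{b_i}\frac{dt}{(1-t)^2}\Big]=1.$$

Sum this over such $i\in C$ and use (13). For $0\le b<x<\min\{1,E_*-2\delta'\}$,

$$\begin{aligned}\frac{\#\{i\in C:b_i>b\}}n&\ge\frac{F(b)}{1-b}+\int_b^1\frac{F(t)}{(1-t)^2}\,dt\\&\ge\frac{x-b}{1-b}+\int_b^x\frac{x-t}{(1-t)^2}\,dt=\log\frac{1-b}{1-x}.\end{aligned}\tag{14}$$

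The left side is at most $\ell/n$. Taking $b=0$ gives

$$E_*\le1-e^{-\ell/n}+2\delta'.\tag{15}$$

**Proof of Theorem 1(ii).** If $\mathcal E(C)>\mu^2/4$, there is nothing to prove. Otherwise (6) gives $g_*^2\ge\tau/2$, and (2) gives

$$\mathcal E(C)=\Omega(d^{-1}M^{-2E_*}).\tag{16}$$

Combine this with (15) and take $\delta'$ small.

Now let $\rho=0$ and let $\gamma$ be arbitrary. The risk is at least the squared distance from $x_q$ to the line through $\sum_{i\in C}g_ix_i$, which is

$$\frac{\|r(C)\|^2}{\|r(C)\|^2+\|g_C\|^4}.$$

Since $\|g_C\|^2\le\ell g_*\log d$, this is at least $\frac12\min\{1,d^{-1-o(1)}M^{-2E_*}\}$. Again (15) finishes the proof. ∎

**Proof of Corollary 1.** For (i), $C$ is independent of $(z_i)$, so whp $\|r(C)\|^2\ge d\|g_C\|^2/2$. With $t=\gamma\|g_C\|^2/\ell$, equation (2) gives $\mathcal E\ge(t-\mu)^2+\gamma t/(2\alpha)$. This is bounded away from zero on $t\ge0$.

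For (ii), use (4) with $s'=s=\min_{i\in C}|g_i|$ and with $\delta/3$ in place of $\delta$, and substitute into (2).

For (iii), the hypothesis and (16) give $E_*\ge E-o(1)$. Apply (14) with $x=E-3\delta'$ and $\delta'$ sufficiently small. ∎

## D Proof of Theorem 3

For the lower bounds we may assume $\mathcal L_{\rm sm}\le1/2$. Then (5) gives

$$\|r(C)\|\le\sqrt{2\mathcal L_{\rm sm}}\,|V|,\qquad|V|\le\sqrt\ell\,\|a_C\|\log d\le\ell\log d\,\max_{i\in C}a_i.\tag{17}$$

**Part (i).** Lemma 2 and (17) give $\mathcal L_{\rm sm}\ge M^{-2\alpha-o(1)}$ for every context.

For the converse, keep the candidates with $1\le g_i\le1+1/(5\beta)$. Whp each block contains at least $m$ of them, for a deterministic $m=M^{1-o(1)}$. Their squared weights are within a factor $e^{2/5}<3/2$ of each other. The transversal from Lemma 3 has $V\ge\sum_{i\in C}a_i\ge\sqrt{2\ell/3}\,\|a_C\|$. Therefore $\mathcal L_{\rm sm}\le\|r(C)\|^2/V^2=O(m^{-2\alpha})$.

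**Part (iii).** For fixed $\beta$, whp all weights are $d^{\pm o(1)}$. The entropies $\kappa_i=\log M$ are admissible. Apply Theorem 2 with $s'=s=\min_{i\in C}a_i$ and with $\delta/3$ in place of $\delta$. This gives $\|r(C)\|\ge d^{1/2-\delta/3-o(1)}$, and (17) gives the claim.

For part (ii), put $v_i=g_i/\sqrt{2\log M}$, so that $a_i=M^{\lambda v_i/2}$.

**Part (ii), upper bound.** Run the selector of Appendix C.1. Write its scale as $\sigma_t=M^{\lambda\xi_t/2}$, and use

$$\xi_0=\tanh(\alpha/\lambda),\qquad u_t^2=2(1-\eta)(1-\xi_t^2)\log M.$$

While $\xi_t$ stays in a compact subset of $(-1,1)$, Lemma 4 applies. By (12), each step then lowers $\operatorname{artanh}\xi_t$ by an amount between

$$\big((1-\eta)^3-o(1)\big)\frac2{\lambda\bar n}\qquad\text{and}\qquad\big(1-\eta+o(1)\big)\frac2{\lambda\bar n}.$$

By induction, $|\xi_t|\le\xi_0$ for all $t\le\ell$. Moreover,

$$\xi_\ell\le\tanh\Big(\frac\alpha\lambda\big(1-2(1-\eta)^3\big)\Big)+o(1).$$

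The first condition of (11) places $g$ in an interval of length at least $\eta/\beta$, located at $(\xi_t+o(1))\sqrt{2\log M}$. This has probability $M^{-\xi_t^2-o(1)}$. A candidate therefore succeeds with probability at least $M^{-1+\eta(1-\xi_0^2)-o(1)}$, and whp every block succeeds.

During the first $\lfloor d/\log M\rfloor$ steps, $\sigma_t=\Omega(\sigma_0)$. The candidates chosen in those steps have $a_i=\Omega(\sigma_0)$ and $g_i\ge1$. Every negative term of $V$ is at least $-1/\beta\ge-1$. Since $\sigma_0$ is a positive power of $M$, it follows that $V=\Omega(\sigma_0d/\log M)$. Hence

$$\mathcal L_{\rm sm}\le(\bar n\sigma_\ell/V)^2\le M^{-\lambda(\xi_0-\xi_\ell)+o(1)}.$$

For small $\eta$, this is at most $M^{-2\lambda\tanh(\alpha/\lambda)+\delta}$.

**Part (ii), lower bound.** Let $f(v)=(1-v^2)_+$ and $\kappa_i=f(v_i)\log M$. Then

$$\mathbb Ee^{-\kappa_i}=\mathbb E\min\{1,e^{g_i^2/2}/M\}=O(\sqrt{\log M}/M).$$

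Also, whp $|\beta g_i|=O(\log d)$ for all $i$. So (3) holds whp, and we apply Theorem 2 with a small constant $\delta'$.

Write $\mathcal L_{\rm sm}=M^{-\lambda T}$, $v_*=\max_{i\in C}v_i$ and $I=[v_*-T,v_*]$. For $v'\le v$ in $I$, put $s'=M^{\lambda v'/2}$ and $s=M^{\lambda v/2}$. By (17), $\|r(C)\|=O(s'd\log d)$. By Lemma 2, the demonstrations of weight below $s'$ have imbalance $O(s'd\log d)$. Hence $\|r(C_{\ge s'})\|=O(s'd\log d)$.

Let $\nu$ place mass $1/n$ at each $v_i$ with $i\in C$, and put $\zeta=(1+4\delta')\log d/(\lambda\log M)$. Inequality (4) now gives

$$\int_Jf\,d\nu\ge\frac\lambda2\big(|J|-\zeta\big)\qquad\text{for every closed interval }J\subset I.\tag{18}$$

Let $\psi(x)=2x/(1-x^2)^2$. For $|v|<1$,

$$f(v)\Big[1+\int_0^{|v|}\psi(x)\,dx\Big]=1.$$

For $x>0$, the set $I\cap\{|v|\ge x\}$ consists of at most two disjoint closed intervals, of total length at least $T-2x$. Thus, for any $0<y<\min\{1,T/2-\zeta\}$, (18) gives

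$$\begin{aligned}\frac\ell n&\ge\int f\,d\nu+\int_0^1\psi(x)\int_{|v|\ge x}f\,d\nu\,dx\\&\ge\lambda\Big[y+\int_0^y(y-x)\psi(x)\,dx\Big]=\lambda\operatorname{artanh}y.\end{aligned}$$

It follows that $T\le2\tanh\big(\ell/(n\lambda)\big)+2\zeta$. Therefore

$$\mathcal L_{\rm sm}\ge d^{-2-8\delta'-o(1)}M^{-2\lambda\tanh(\alpha/\lambda)}.$$

Taking $\delta'<\delta/8$ completes the proof. ∎
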